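\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Tr}{Tr}

\title{Closed-form solution of two-sided tropical problems of low rank with application to scheduling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two-sided inequalities $Bx\leq Ax$ with $m\times n$ matrices, and the problem of minimizing $(Ax)^{-}Bx$, are examined in tropical algebra under constraints $Cx\leq x$. We introduce the rank $k$ of the pair $(A,B)$. It does not exceed the tropical rank of either matrix, and equals one in the minimization of the span seminorm. By sparsifying combinations of at most $k$ rows, we obtain all solutions from one explicit formula of size $(m+n)^{O(k)}$. The formula leads to a procedure that generates the basis of the solution set in output-quasi-polynomial time whenever $k$ is polylogarithmic. We then prove a converse. For every matrix $B$ of tropical rank $k$, there are $A$ and $C$ for which any min-max formula for the greatest solution below a given vector has length $2^{k^{\Omega(1)}}$. A similar bound holds for computing the basis, under a standard complexity assumption. The results are applied to two-sided equations, to the generalized eigenproblem, and to just-in-time scheduling under several scenarios.
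\end{abstract}

\section{Introduction}

Tropical algebra replaces addition by the maximum, and thereby turns many problems of scheduling and synchronization into vector equations and inequalities \cite{Butkovic}. One of its attractions is that all solutions can sometimes be written as a single formula. The standard example is the inequality $Cx\leq x$, which is solved by the Kleene star as $x=C^{\ast}u$.

Krivulin \cite{K17} sought such a complete solution for the minimization of $q^{-}x(Ax)^{-}p$, an extension of the span seminorm in which the minus sign denotes conjugate transposition. He discarded the entries of $A$ that lie below a threshold, and collected generators of the solution set by backtracking over the choices of one remaining entry in each row. The technique was carried over to other problems in \cite{K18}, and to the two-sided inequality $Bx\leq Ax$ in \cite{K20}. The number of choices can be exponential. The last paper names the direct analytical solution of two-sided inequalities and equations as a challenging problem.

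Explicit results are available in special cases, such as systems of two inequalities (Sergeev and Wagneur \cite{SW}) and the spectrum of $Ax=\lambda Bx$ when $B$ is an outer product (Butkovi\v{c} and Jones \cite{BJ}). In general, one solution can be found by iteration \cite{CB}, or by solving a mean payoff game \cite{AGG}. For these games, a quasi-polynomial algorithm \cite{OAI} and strongly polynomial bounds \cite{SP} have recently been announced.

Describing all solutions is a different task. The elimination and double description methods \cite{BH,AGGo} come with no bound in terms of the size of the answer. Allamigeon, Gaubert and Katz \cite{AGK} obtained an incremental quasi-polynomial bound for the particular systems that define polar cones. For general systems, such a bound is unlikely in view of Babin's recent hardness theorem for Horn formulas \cite{Babin}.

We examine the problem
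\begin{equation*}
\text{minimize}\quad (Ax)^{-}Bx
\qquad
\text{subject to}\quad Cx\leq x,
\end{equation*}
and the two-sided system that describes its solutions. The objective function of \cite{K17} corresponds to the outer product $B=pq^{-}$.

Our first aim is to solve these problems in closed form. Let $k$ be the dimension of the set of vectors $(Ax)^{-}B$. We construct matrices $\widehat{A}$ and $\widehat{B}$ with at most $n+km^{k}n^{k-1}$ rows, such that all regular solutions of $Bx\leq Ax$ are given by
\begin{equation*}
x=((\widehat{A}u)^{-}\widehat{B})^{-}.
\end{equation*}
Moreover, this $x$ is the greatest solution below $u$. The formula has polynomial size as soon as \emph{one} of the two matrices has bounded tropical rank, whatever the other matrix and the numbers of inequalities and unknowns. No genericity is assumed. By contrast, a generating matrix may need exponentially many columns even for $k=1$. When the generators are required, the formula allows us to list them in incremental quasi-polynomial time for every polylogarithmic $k$.

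Our second aim is to show that rank is the right parameter. We prove that \emph{every} matrix $B$ of large tropical rank gives rise to problems with no short min-max formula for the greatest solution, and with a basis that is hard to compute. Thus, when $A$ and $C$ are unrestricted, such formulas of quasi-polynomial length exist exactly when $B$ has polylogarithmic tropical rank.

Several ingredients come from earlier work. Threshold sparsification is due to \cite{K17}. Certificates for implied inequalities and for infeasibility, in the form of strategies or multipliers, appear in \cite{AGK,GP}, and the link between generators and hypergraph transversals in \cite{AGK}. The new step is a representation lemma, which bounds the number of rows in a certificate by the rank and reduces all certificates to a short explicit list. The enumeration uses an algorithm of Elbassioni \cite{Elbassioni}, and the converse rests on the lower bounds in \cite{Babin,RM}.

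Section~\ref{S-PR} fixes the notation and proves the representation lemma, and Section~\ref{S-TOP} states the problems. The closed form and the generating procedure are derived in Section~\ref{S-SMP}, and the converse in Section~\ref{S-LB}. Section~\ref{S-ASP} deals with scheduling.

\section{Preliminary results}
\label{S-PR}

The facts quoted in this section without proof can be found in \cite{Butkovic,BSS,DSS,K17}.

\subsection{Idempotent semifield}

We work in the semifield $\mathbb{R}_{\max,\times}$ of nonnegative reals, with the addition $x\oplus y=\max(x,y)$ and the usual multiplication. The sign $+$ keeps its ordinary meaning. The logarithm maps this semifield isomorphically onto $\mathbb{R}_{\max,+}$, so all results hold in both. Statements on running time refer to rational data in $\mathbb{R}_{\max,+}$. An algorithm is output-quasi-polynomial if its time is $2^{(\log L)^{O(1)}}$, where $L$ is the total length of its input and output.

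\subsection{Matrix and vector algebra}

Matrix operations use $\oplus$ in place of addition, and inequalities are understood entry-wise. Row $i$ of a matrix $A=(a_{ij})$ is denoted by $A_{i}$, the identity matrix by $I$, and the vector of ones by $\mathbf{1}$. A vector is regular if it has no zero components. A matrix without zero rows is row-regular, and one without zero columns is column-regular. For a regular vector $x$, the conjugate transpose $x^{-}$ is obtained by transposing $x$ and inverting its components.

\subsection{Linear dependence and rank}

A cone is a set of vectors closed under $\oplus$ and scalar multiplication. A topologically closed cone $\mathcal{S}$ has a minimal generating set, which is unique up to scaling and is called the basis. Up to scaling, the basis consists of the minimal elements of the sets
\begin{equation}
\mathcal{S}_{j}=\{x\in\mathcal{S}: x_{j}\geq1\},
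\qquad j=1,\ldots,n.
\label{E-Sj}
\end{equation}

A square matrix is tropically nonsingular if the largest product of its entries along a permutation is nonzero and attained only once. Equivalently, its columns can be permuted and scaled so that each diagonal entry is nonzero and exceeds the other entries in its row. The tropical rank of $B$, written $\rank B$, is the largest order of a nonsingular submatrix. It equals the dimension of the cone generated by the columns of $B$, and of that generated by the rows. Dimension always has its usual meaning for semialgebraic sets.

\subsection{Solution to vector inequalities}

For a column-regular matrix $B$, the inequality $Bx\leq y$ is equivalent to $x\leq B\backslash y$, where
\begin{equation*}
(B\backslash y)_{j}=\min_{i:\,b_{ij}\ne0}y_{i}/b_{ij}.
\end{equation*}
If $y$ is regular, then $B\backslash y=(y^{-}B)^{-}$.

For a square matrix $C$ of order $n$, let $\Tr(C)$ be the largest diagonal entry of $C\oplus\cdots\oplus C^{n}$. The inequality $Cx\leq x$ has a regular solution if and only if $\Tr(C)\leq1$. In this case, the matrix $C^{\ast}=I\oplus C\oplus\cdots\oplus C^{n-1}$ has unit diagonal and satisfies $C^{\ast}C^{\ast}=C^{\ast}$, and the inequality is equivalent to $C^{\ast}x=x$.

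\subsection{Representation lemma}

Let $A$ and $B$ be $m\times n$ matrices, with $A$ row-regular. For a row vector $r$, put
\begin{equation*}
w_{i}(r)=\min_{p:\,a_{ip}\ne0}r_{p}/a_{ip},
\qquad
\Phi(r)=\bigoplus_{i=1}^{m}w_{i}(r)B_{i}.
\end{equation*}
Thus $w_{i}(r)$ is the largest scalar $w$ with $wA_{i}\leq r$. The map $\Phi$ is continuous, isotone and homogeneous, and $\Phi(x^{-})=(Ax)^{-}B$ for regular $x$.

The nonnegative orthant is covered by finitely many closed full-dimensional polyhedral regions, on each of which every component of $\Phi$ is either identically zero or has the form
\begin{equation}
\Phi_{j}(r)=b_{i(j)j}\,r_{p(j)}/a_{i(j)p(j)}.
\label{E-piece}
\end{equation}

We define the \emph{rank of the pair}, $\rank(A,B)$, as the dimension of the range of $\Phi$. It is the largest number of distinct indices $p(j)$ that occur on one region. It is also the dimension of the set of vectors $(Ax)^{-}B$ with $x$ regular.

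\begin{lemma}
\label{L-rank}
The following statements hold:
\begin{enumerate}
\item $\rank(A,B)\leq\min(\rank A,\rank B)$.
\item If the rows are split into blocks, the rank of the pair does not exceed the sum of the ranks of the corresponding pairs of blocks.
\item The rank is unchanged when $A$ or $B$ is multiplied by a nonzero scalar, and $\rank(AS,BS)\leq\rank(A,B)$ for any row-regular $S$.
\end{enumerate}
\end{lemma}
\begin{proof}
Semialgebraic maps do not increase dimension. The vector $(Ax)^{-}B$ is a function of $Ax$ and a combination of the rows of $B$, which gives the first statement. It is the sum of the similar vectors formed for the blocks, which gives the second. The third follows from homogeneity and the equality $(ASx)^{-}BS=((Ay)^{-}B)S$, where $y=Sx$ is regular.
\end{proof}

The next lemma is the only place where rank enters the proof of the closed form for the inequality.

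\begin{lemma}
\label{L-rep}
Let $g$ be a nonzero row vector, and $r$ be a minimal vector such that $\Phi(r)\geq g$. Then there are rows $i_{1},\ldots,i_{s}$ and distinct columns $j_{1},\ldots,j_{s}$, with $s\leq\rank(A,B)$ and all $g_{j_{l}}$ and $b_{i_{l}j_{l}}$ nonzero, such that
\begin{equation*}
r=\bigoplus_{l=1}^{s}g_{j_{l}}b_{i_{l}j_{l}}^{-1}A_{i_{l}}.
\end{equation*}
\end{lemma}
\begin{proof}
Consider a column $j$ with $g_{j}\ne0$. Call row $i$ admissible for $j$ if $w_{i}(r)b_{ij}\geq g_{j}$. This means that $b_{ij}\ne0$ and that the vector $v^{ij}=g_{j}b_{ij}^{-1}A_{i}$ satisfies $v^{ij}\leq r$. The condition $\Phi(r)\geq g$ says that each such $j$ has an admissible row. For an admissible row $i$, put
\begin{equation*}
T_{ij}=\{p: v^{ij}_{p}=r_{p}\ne0\}.
\end{equation*}

For each $p$ with $r_{p}\ne0$, there is a column $j$ with $g_{j}\ne0$ such that $p\in T_{ij}$ for \emph{all} rows $i$ admissible for $j$. Otherwise, a small decrease of $r_{p}$ would leave each of these columns with an admissible row, contrary to minimality.

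We now select triples $(p_{l},j_{l},i_{l})$ one by one. Take $p_{l}$ in the support of $r$ and outside the sets $T_{i_{h}j_{h}}$ with $h<l$. Let $j_{l}$ be a column provided for $p_{l}$ by the previous paragraph, and $i_{l}$ be any row admissible for $j_{l}$. After some number $s$ of steps, the selected sets cover the support, which gives the required representation. The indices $p_{l}$ are distinct. So are the $j_{l}$, since $j_{h}=j_{l}$ with $h<l$ would imply $p_{l}\in T_{i_{h}j_{h}}$.

It remains to bound $s$. Take a small $\delta>0$ and any numbers
\begin{equation*}
1>\tau_{1}>\cdots>\tau_{s}>1-\delta,
\end{equation*}
and obtain $r'$ from $r$ by multiplying each $r_{p_{l}}$ by $\tau_{l}$. If row $i$ is not admissible for $j_{l}$, then $w_{i}(r')b_{ij_{l}}\leq w_{i}(r)b_{ij_{l}}<(1-\delta)g_{j_{l}}$, provided $\delta$ is small enough. If it is admissible, then $p_{l}\in T_{ij_{l}}$, and hence
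\begin{equation*}
w_{i}(r')b_{ij_{l}}
=g_{j_{l}}\min_{p:\,a_{ip}\ne0}r'_{p}/v^{ij_{l}}_{p}
\leq g_{j_{l}}\tau_{l}.
\end{equation*}

For $i=i_{l}$, this bound is attained. Indeed, the set $T_{i_{l}j_{l}}$ contains no $p_{h}$ with $h>l$, so the ratios on this set are at least $\tau_{l}$, whereas the other ratios exceed $1$ for small $\delta$.

Thus $\Phi_{j_{l}}(r')=g_{j_{l}}\tau_{l}$ for all $l$. The projection of the range of $\Phi$ onto the coordinates $j_{1},\ldots,j_{s}$ contains an open set, and therefore $s\leq\rank(A,B)$.
\end{proof}

\section{Tropical optimization problems}
\label{S-TOP}

In what follows, $A$ and $B$ are $m\times n$ matrices, $A$ is row-regular, and $C$ is a square matrix with $\Tr(C)\leq1$. We write $N=m+n$. In Section~\ref{S-SMP}, $k\geq1$ is a given upper bound on $\rank(A,B)$.

The first problem is to find all vectors $x$ that satisfy
\begin{equation}
Bx\leq Ax,
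\qquad
Cx\leq x.
\label{I-sys}
\end{equation}
The solutions form a closed cone. For every vector $u$, there is therefore a greatest solution $x\leq u$, which we denote by $\pi(u)$. Since $\pi$ fixes each solution, a formula for $\pi$ is a complete solution in parametric form.

The second problem, in which $B$ is assumed column-regular, is to find all regular vectors $x$ that
\begin{equation}
\begin{aligned}
&\text{minimize}&&(Ax)^{-}Bx,\\
&\text{subject to}&&Cx\leq x.
\end{aligned}
\label{P-min}
\end{equation}

For $B=pq^{-}$ and $C=0$, the minimum is $\Delta=(Aq)^{-}p$, and the entries of $A$ that are below those of $\Delta^{-1}pq^{-}$ can be set to zero without changing the solutions \cite{K17}. The pair has rank one in this case.

\section{Solution to the minimization problem}
\label{S-SMP}

We first reduce the unconstrained problem to a two-sided inequality. We then define the sparsified matrices, solve the inequality, and restore the constraint. The section ends with the generation of the basis.

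\subsection{Analysis and characterization of solution}

Let $\Lambda$ be the set of all numbers
\begin{equation*}
\left(\prod_{l=1}^{s}b_{i_{l}j_{l}}/a_{i_{l}j_{l+1}}\right)^{1/s},
\qquad 1\leq s\leq k,\quad j_{s+1}=j_{1},
\end{equation*}
formed from nonzero entries. It has at most $k(mn)^{k}$ elements.

\begin{lemma}
\label{L-min}
Let $B$ be column-regular. Then the function $(Ax)^{-}Bx$ attains its minimum $\Delta$ over regular vectors, and $\Delta\in\Lambda$. The minimizers are the regular solutions of $\Delta^{-1}Bx\leq Ax$.
\end{lemma}
\begin{proof}
The condition $(Ax)^{-}Bx\leq\lambda$ is equivalent to $Bx\leq\lambda Ax$. By considering the largest component of $x$, we see that $\lambda$ is at least the smallest nonzero entry of $B$ divided by the largest entry of $A$. Hence the infimum $\Delta$ is positive.

The inequality $Bx\leq\lambda Ax$ holds if and only if it holds for some matrix that retains one nonzero entry in each row of $A$. For each of these finitely many matrices, it takes the form $\lambda^{-1}Gx\leq x$ with a fixed square matrix $G$. The condition $\Tr(\lambda^{-1}G)\leq1$ is closed in $\lambda>0$, and so the infimum is attained.

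With $r=x^{-}$, the objective function equals $\max_{j}\Phi_{j}(r)/r_{j}$. By Nussbaum's Collatz--Wielandt theorem \cite{Nussbaum} (see also \cite{AGG}), for any continuous isotone homogeneous self-map of the nonnegative orthant, the infimum of this quantity over regular $r$ is an eigenvalue. Thus $\Phi(r)=\Delta r$ for some nonzero $r$.

Take a region that contains $r$. By \eqref{E-piece}, the map $j\mapsto p(j)$ sends the support of $r$ into itself. It has a cycle there, of length at most $k$, since it takes at most $k$ values. Multiplying the equalities $\Delta r_{j}=\Phi_{j}(r)$ along the cycle gives $\Delta\in\Lambda$.
\end{proof}

\subsection{Matrix sparsification}

We use $\Phi(r)$ as a threshold for a row vector $r$, and define the sparsified vector $\widehat{r}$ by
\begin{equation*}
\widehat{r}_{j}=
\begin{cases}
r_{j},&\text{if $r_{j}\geq\Phi_{j}(r)$};\\
0,&\text{otherwise}.
\end{cases}
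\end{equation*}

\begin{lemma}
\label{L-sparse}
If $Bx\leq Ax$, then $\Phi(r)x\leq\widehat{r}x$ for every row vector $r$.
\end{lemma}
\begin{proof}
We have $w_{i}(r)B_{i}x\leq w_{i}(r)A_{i}x\leq rx$ for all $i$, so $\Phi(r)x\leq rx$. There is nothing more to prove if $rx=0$. Otherwise, choose $j$ with $r_{j}x_{j}=rx$. Then $\Phi_{j}(r)\leq r_{j}$, the entry $r_{j}$ is retained, and $\widehat{r}x=rx$.
\end{proof}

A \emph{chain} is a sequence of row and column indices
\begin{equation*}
\omega=(i_{1};\,j_{2},i_{2};\,\ldots;\,j_{s},i_{s}),
\qquad 1\leq s\leq k,
\end{equation*}
in which $b_{i_{l}j_{l}}\ne0$ for $l\geq2$. The number of chains is at most
\begin{equation*}
M=km^{k}n^{k-1}.
\end{equation*}

Given a chain and a scalar $\theta>1$, we define $r_{\omega}=r^{(s)}$ by the recurrence
\begin{equation}
r^{(1)}=A_{i_{1}},
\qquad
r^{(l)}=r^{(l-1)}\oplus\theta\,r^{(l-1)}_{j_{l}}b_{i_{l}j_{l}}^{-1}A_{i_{l}}.
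\label{E-chain}
\end{equation}
Step $l$ adds just enough of row $i_{l}$ to lift the threshold in column $j_{l}$ above the previous entry.

Let $\widehat{A}(\theta)$ be the matrix formed by the rows of $I$, followed by the rows $\widehat{r}_{\omega}$ for all chains. Let $\widehat{B}(\theta)$ be formed by the rows of $I$, followed by the rows $\Phi(r_{\omega})$ in the same order.

The parameter $\theta$ serves only to break ties. The entries of $r_{\omega}$ and $\Phi(r_{\omega})$ are obtained by maxima and minima from finitely many monomials $\alpha\theta^{e}$. For all $\theta>1$ close enough to $1$, nonzero monomials are ordered in the same way as the pairs $(\alpha,e)$ are ordered lexicographically. Every entry of $\widehat{A}(\theta)$ and $\widehat{B}(\theta)$ is then zero or a fixed monomial. We call the limits
\begin{equation*}
\widehat{A}=\lim_{\theta\downarrow1}\widehat{A}(\theta),
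\qquad
\widehat{B}=\lim_{\theta\downarrow1}\widehat{B}(\theta)
\end{equation*}
the \emph{sparsified matrices} of the pair $(A,B)$. By calculating with the pairs $(\alpha,e)$, they are found exactly in $O((m+k)n)$ operations per chain.

For $k=1$, a chain is a single row. Since $\Phi(A_{i})\geq B_{i}$, the construction applied to the pair $(A,\Delta^{-1}pq^{-})$ removes, in particular, the entries removed in \cite{K17}.

\subsection{Complete solution in closed form}

We can now prove the main result.

\begin{theorem}
\label{T-main}
Let $\rank(A,B)\leq k$. Then, for every vector $u$, the greatest solution $x\leq u$ of the inequality $Bx\leq Ax$ is
\begin{equation}
x=\widehat{B}\backslash(\widehat{A}u).
\label{E-main}
\end{equation}

Regular solutions exist if and only if $\widehat{A}$ is row-regular. In this case, they are exactly the vectors $x=((\widehat{A}u)^{-}\widehat{B})^{-}$ with $u$ regular.
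\end{theorem}
\begin{proof}
Fix $u$, denote the greatest solution below $u$ by $\pi(u)$, and put
\begin{equation*}
x(\theta)=\widehat{B}(\theta)\backslash(\widehat{A}(\theta)u).
\end{equation*}
The zero patterns of the matrices do not change in the limit, so $x(\theta)$ tends to the vector \eqref{E-main} as $\theta\downarrow1$. Lemma~\ref{L-sparse} gives
\begin{equation*}
\widehat{B}(\theta)\pi(u)\leq\widehat{A}(\theta)\pi(u)\leq\widehat{A}(\theta)u,
\end{equation*}
and hence $\pi(u)\leq x(\theta)$. We prove the opposite bound in four steps.

\emph{Step 1: relaxation.} For $\varepsilon>0$, consider the vectors $z\leq u$ such that $B_{i}z\leq A_{i}z+\varepsilon$ for all $i$. They form a nonempty compact set that is closed under $\oplus$. Let $z$ be its greatest element. Then $z\geq\pi(u)$, and $z$ decreases to a solution as $\varepsilon\downarrow0$, so it decreases to $\pi(u)$. It therefore suffices to show that, for fixed $\varepsilon$, we have $x(\theta)\leq z$ for all $\theta>1$ close enough to $1$.

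Define
\begin{equation*}
t_{i}=A_{i}z+\varepsilon,
\qquad
J=\{j: z_{j}<u_{j}\},
\qquad
r^{0}=\bigoplus_{i=1}^{m}t_{i}^{-1}A_{i}.
\end{equation*}
For each $j\in J$, there is a row $i$ with $b_{ij}z_{j}=t_{i}$, since otherwise $z_{j}$ could be increased. In particular, $z_{j}\ne0$. As $w_{i}(r^{0})\geq t_{i}^{-1}$ and $A_{i}z<t_{i}$ for all $i$, we obtain
\begin{equation}
\Phi_{j}(r^{0})\geq z_{j}^{-1}\quad(j\in J),
\qquad
r^{0}z<1.
\label{E-r0}
\end{equation}

All $\theta>1$ close enough to $1$ satisfy $\theta r^{0}z\leq1$ and $\theta\notin\Lambda$. Fix such a $\theta$. If $c\notin J$, the rows of $I$ give $x_{c}(\theta)\leq u_{c}=z_{c}$. From now on, we fix $c\in J$.

\emph{Step 2: a minimal vector.} For $r\leq r^{0}$, define the row vector $g(r)$ by
\begin{equation*}
g_{c}(r)=z_{c}^{-1},
\qquad
g_{j}(r)=\theta r_{j}\quad(j\in J,\ j\ne c),
\qquad
g_{j}(r)=0\quad(j\notin J).
\end{equation*}
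The choice of $\theta$ ensures that
\begin{equation}
\theta r_{j}\leq g_{j}(r)\leq z_{j}^{-1},
\qquad j\in J.
\label{E-g}
\end{equation}

By \eqref{E-r0} and \eqref{E-g}, the compact set $\{r\leq r^{0}:\Phi(r)\geq g(r)\}$ contains $r^{0}$. Let $r$ be an element of this set with the least ordinary sum of components, and put $g=g(r)$. If $r'\leq r$ and $\Phi(r')\geq g$, then $\Phi(r')\geq g(r')$, and so $r'=r$. Lemma~\ref{L-rep} thus applies, and gives
\begin{equation*}
r=\bigoplus_{l=1}^{s}\alpha_{l}A_{i_{l}},
\qquad
\alpha_{l}=g_{j_{l}}/b_{i_{l}j_{l}}>0,
\qquad
s\leq k,
\end{equation*}
with distinct columns $j_{l}\in J$.

\emph{Step 3: the chain.} If $j_{l}\ne c$, there is an index $h$, which we call the parent of $l$, such that
\begin{equation}
\alpha_{l}b_{i_{l}j_{l}}=\theta r_{j_{l}}=\theta\alpha_{h}a_{i_{h}j_{l}}.
\label{E-parent}
\end{equation}
The parent relation has no cycles or loops, because multiplying \eqref{E-parent} along one would give $\theta\in\Lambda$. Following parents therefore always leads to an index $l$ with $j_{l}=c$. This index is unique, since the columns are distinct.

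Renumber the terms so that this index comes first and every parent precedes its children. For $l\geq2$, the entry $r_{j_{l}}$ is then already attained in the sum of the first $l-1$ terms. A comparison of \eqref{E-parent} with \eqref{E-chain} shows by induction that the sum of the first $l$ terms is $\alpha_{1}r^{(l)}$. Hence $r=\alpha_{1}r_{\omega}$ for the chain $\omega=(i_{1};j_{2},i_{2};\ldots;j_{s},i_{s})$.

\emph{Step 4: the bound.} By \eqref{E-g}, we have $\Phi_{j}(r)\geq\theta r_{j}$ for $j\in J$, so $\widehat{r}$ vanishes on $J$. Outside $J$, the vectors $u$ and $z$ agree. It follows that $\widehat{r}u=\widehat{r}z\leq r^{0}z<1$. Since $\Phi_{c}(r)\geq z_{c}^{-1}$, homogeneity yields
\begin{equation*}
x_{c}(\theta)
\leq\frac{\widehat{r}_{\omega}u}{\Phi_{c}(r_{\omega})}
=\frac{\widehat{r}u}{\Phi_{c}(r)}
<z_{c}.
\end{equation*}
This proves \eqref{E-main}.

If $\widehat{A}$ is row-regular, then \eqref{E-main} takes regular vectors to regular vectors, and each regular solution is obtained with $u=x$. If a row of $\widehat{A}$ is zero, then a nonzero entry of the corresponding $r_{\omega}$ has been removed, so the same row of $\widehat{B}$ is nonzero. As all solutions satisfy $\widehat{B}x\leq\widehat{A}x$, none of them is regular.
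\end{proof}

\begin{example}
Consider the inequalities $x_{1}\leq\frac12x_{2}\oplus x_{3}$ and $x_{2}\leq x_{1}\oplus x_{4}$. Here $k=2$, and
\begin{equation*}
\Phi(r)=(\min(2r_{2},r_{3}),\ \min(r_{1},r_{4}),\ 0,\ 0).
\end{equation*}
The chains of one row reproduce the given inequalities. The chain $(1;2,2)$ yields $r_{\omega}=(\theta/2,1/2,1,\theta/2)$ with the threshold $(1,\theta/2,0,0)$. The chain $(2;1,1)$ yields $r_{\omega}=(1,\theta/2,\theta,1)$ with the threshold $(\theta,1,0,0)$. In both cases the first two entries are removed, and the other chains add nothing new. After omitting redundant terms, \eqref{E-main} reads
\begin{align*}
x_{1}&=\min(u_{1},\ \tfrac12u_{2}\oplus u_{3},\ u_{3}\oplus\tfrac12u_{4}),&x_{3}&=u_{3},\\
x_{2}&=\min(u_{2},\ u_{1}\oplus u_{4},\ u_{3}\oplus u_{4}),&x_{4}&=u_{4}.
\end{align*}
For $u=(1,1,0,0)^{T}$, this gives $x=0$. Repeatedly lowering the components that violate an inequality reaches this vector only in the limit.
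\end{example}

\begin{example}
The exponent in the number of rows has to grow linearly with $k$. Take $k\geq2$ and the system
\begin{equation*}
x_{0}\leq y_{1}\oplus\cdots\oplus y_{k-1},
\qquad
y_{l}\leq z_{lv}\quad(1\leq l<k,\ 1\leq v\leq d).
\end{equation*}
It has $O(kd)$ rows and columns, and rank at most $k$. Choose one variable $z_{lv}$ for each $l$, and let $u$ be $0$ on the chosen variables and $1$ elsewhere. Then $\pi_{0}(u)=0$, and this fails for any proper subset of the chosen set. Any formula of the form \eqref{E-main} for $\pi$ thus has a row of $\widehat{A}$ supported exactly on this set, which makes at least $d^{k-1}$ rows.
\end{example}

We now take the constraint into account.

\begin{theorem}
\label{T-constr}
Let $\rank(A,B)\leq k$. Then the following statements hold:
\begin{enumerate}
\item For system \eqref{I-sys}, we have $\pi(u)=\widehat{B}\backslash(\widehat{A}(C^{\ast}\backslash u))$, where $\widehat{A}$ and $\widehat{B}$ are the sparsified matrices of the pair $(AC^{\ast},BC^{\ast})$.
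\item If $\Delta$ is the minimum in problem \eqref{P-min}, all its solutions are given by
\begin{equation}
x=\bigl((\widehat{A}(u^{-}C^{\ast})^{-})^{-}\widehat{B}\bigr)^{-},
\qquad u\ \text{regular},
\label{E-opt}
\end{equation}
where $\widehat{A}$ and $\widehat{B}$ are the sparsified matrices of $(AC^{\ast},\Delta^{-1}BC^{\ast})$.
\end{enumerate}
The minimum and the matrices can be computed in $N^{O(k)}$ operations.
\end{theorem}
\begin{proof}
Both pairs have rank at most $k$ by Lemma~\ref{L-rank}. Put $h=C^{\ast}\backslash u$, and let $v$ be the greatest solution of $BC^{\ast}v\leq AC^{\ast}v$ with $v\leq h$, that is, with $C^{\ast}v\leq u$. The vector $C^{\ast}v\geq v$ satisfies the same conditions, so $C^{\ast}v=v$. Hence $v$ solves \eqref{I-sys} and $v\leq u$. Any solution $x\leq u$ of \eqref{I-sys} has $C^{\ast}x=x$, and therefore $x\leq v$. Thus $v=\pi(u)$, and Theorem~\ref{T-main} gives the first statement.

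The substitution $x=C^{\ast}v$ removes the constraint from \eqref{P-min}. By Lemma~\ref{L-min}, the minimum is attained and lies in the set $\Lambda$ of the pair $(AC^{\ast},BC^{\ast})$. By Theorem~\ref{T-main}, it is the least $\lambda$ in this set for which the pair $(AC^{\ast},\lambda^{-1}BC^{\ast})$ has a row-regular matrix $\widehat{A}$. Testing all these values takes $N^{O(k)}$ operations. The first statement, with $B$ replaced by $\Delta^{-1}B$, now gives \eqref{E-opt}.
\end{proof}

In an equation, each matrix appears on both sides of an inequality. Nevertheless, it is still enough for one of them to have low rank.

\begin{corollary}
Let $A$ and $B$ be row-regular, and let one of them have tropical rank at most $k$. Then, for each $\lambda>0$, all solutions of $Ax=\lambda Bx$ are given by a formula \eqref{E-main} with $N^{O(k)}$ rows. The set of all $\lambda>0$ that admit a nonzero solution can be found in $N^{O(k)}$ operations.
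\end{corollary}
\begin{proof}
The equation is the system of the two blocks $\lambda Bx\leq Ax$ and $Ax\leq\lambda Bx$. By Lemma~\ref{L-rank}, it has rank at most $2k$, and Theorem~\ref{T-main} applies.

Expanding \eqref{E-chain} shows that the construction compares only monomials $\alpha\lambda^{d}\theta^{e}$ from a list of length $N^{O(k)}$ that does not depend on $\lambda$. Mark the values of $\lambda$ at which two of these monomials with different $d$ are equal for $\theta=1$. On each interval cut out by the marked values, the zero patterns of $\widehat{A}$ and $\widehat{B}$ are constant. These patterns determine whether $\pi(\mathbf{1})\ne0$, that is, whether a nonzero solution exists. It remains to test the marked values and one point of each interval.
\end{proof}

\subsection{Procedure for generating the basis}

An ideal of a finite partially ordered set $P$ is a downward closed subset, and a filter is an upward closed subset. We use the following result of Elbassioni \cite{Elbassioni}. Let $\mathcal{I}$ be a family of ideals and $\mathcal{F}$ a family of filters, such that each of the ideals meets each of the filters. Then one can find an ideal that meets all members of $\mathcal{F}$ and contains no member of $\mathcal{I}$, or establish that there is none, in time $|P|^{O(1)}v^{o(\log v)}$, where $v=|\mathcal{I}|+|\mathcal{F}|$.

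\begin{theorem}
\label{T-basis}
Let $\rank(A,B)\leq k$, and let $L$ be the length of the input. There is a procedure that, for every $s$, produces $s$ vectors of the basis of the solution cone of \eqref{I-sys}, or stops with the whole basis, in time
\begin{equation*}
L^{O(1)}(M+s)^{o(\log(M+s))},
\qquad M=km^{k}n^{k-1}.
\end{equation*}
In particular, the procedure is output-quasi-polynomial if $k=(\log N)^{O(1)}$.
\end{theorem}
\begin{proof}
Let $\mathcal{S}$ be the solution cone, and $\mathcal{L}=\{h:Ch\leq h\}$. Fix $j$, and define
\begin{equation*}
\mathcal{H}_{j}=\{h\in\mathcal{L}:\pi_{j}(h)\geq1\}.
\end{equation*}
This set contains the set $\mathcal{S}_{j}$ in \eqref{E-Sj}, and each $h\in\mathcal{H}_{j}$ dominates $\pi(h)\in\mathcal{S}_{j}$. The two sets therefore have the same minimal elements.

For $h\in\mathcal{L}$, we have $C^{\ast}\backslash h=h$. Theorem~\ref{T-constr} then gives the one-sided description
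\begin{equation*}
\mathcal{H}_{j}=\{h\in\mathcal{L}:Gh\geq\mathbf{1}\},
\end{equation*}
where $G=(g_{ip})$ consists of the at most $M+1$ rows $\widehat{b}_{ij}^{-1}\widehat{A}_{i}$ with $\widehat{b}_{ij}\ne0$. If $G$ has a zero row, the set is empty. We assume that it has none.

Denote the columns of $C^{\ast}$ by $c_{p}^{\ast}$. They belong to $\mathcal{L}$, and for every $h\in\mathcal{L}$,
\begin{equation}
\xi c_{p}^{\ast}\leq h
\quad\Longleftrightarrow\quad
\xi\leq h_{p}.
\label{E-prime}
\end{equation}
Let $P$ be the set of vectors $g_{ip}^{-1}c_{p}^{\ast}$ with $g_{ip}\ne0$, ordered component-wise. Let $F_{i}$ be the filter generated by the vectors that come from row $i$.

For $h\in\mathcal{L}$, let $X(h)$ be the ideal of elements of $P$ below $h$. For an ideal $X$, let $h(X)\in\mathcal{L}$ be the tropical sum of its elements. Both maps are isotone, and $h(X(h))\leq h$. Moreover, $X(h(X))=X$. Indeed, if $\xi c_{p}^{\ast}\leq h(X)$, then some element of $X$ has component $p$ at least $\xi$, and dominates $\xi c_{p}^{\ast}$ by \eqref{E-prime}. It also follows from \eqref{E-prime} that $h\in\mathcal{H}_{j}$ if and only if $X(h)$ meets every $F_{i}$. Consequently, $X\mapsto h(X)$ is a bijection from the minimal ideals that meet all $F_{i}$ onto the minimal elements of $\mathcal{H}_{j}$.

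We apply Elbassioni's algorithm repeatedly, taking for $\mathcal{I}$ the minimal ideals found so far. Each ideal it returns is reduced to a new minimal one by deleting maximal elements as long as all filters are still met. We do this for $j=1,\ldots,n$, and discard vectors that are collinear with earlier ones. Each basis vector appears at most once for each $j$. Thus at most $n(s+1)$ calls are made, each with $|\mathcal{I}|\leq s$ and $|P|\leq n(M+1)$, which gives the bound.
\end{proof}

With $B$ replaced by $\Delta^{-1}B$, the procedure generates the solutions of \eqref{P-min}.

\begin{example}
Let $A$ be the incidence matrix of a hypergraph, with one row for each edge, and let $B=\mathbf{1}\mathbf{1}^{T}$ and $C=0$. This is the problem of \cite{K17} with $p=\mathbf{1}$, $q=\mathbf{1}$ and $\Delta=1$. The minimal elements of $\mathcal{S}_{j}$ are the indicator vectors of the sets that are minimal among the transversals containing $j$. The basis thus includes all minimal transversals, and is at most $n$ times as large as their family. For $n/2$ disjoint pairs, it has at least $2^{n/2}$ elements. Furthermore, a polynomial bound in Theorem~\ref{T-basis}, even for $k=1$, would give such a bound for the enumeration of minimal transversals (compare \cite{AGK}).
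\end{example}

\section{Problems with a matrix of high rank}
\label{S-LB}

We now fix an arbitrary matrix $B$, and show that the problems that can be posed with it become hard as its tropical rank grows.

Let $U$ be a finite set, and $\Sigma$ a nonempty set of rules $Q\to e$, where $\emptyset\ne Q\subseteq U$ and $e\in U$. A set $X\subseteq U$ is closed if $Q\subseteq X$ implies $e\in X$ for every rule. For $\eta>1$, let $\mathcal{K}$ be the cone of vectors with components $x_{0}$ and $x_{e}$, $e\in U$, defined by
\begin{equation*}
x_{0}\leq x_{e}\leq\eta x_{0}\quad(e\in U),
\qquad
x_{e}\leq\bigoplus_{q\in Q}x_{q}\quad((Q\to e)\in\Sigma).
\end{equation*}

\begin{lemma}
\label{L-embed}
If $\rank B\geq|U|+|\Sigma|+1$, there are $A$, $C$ and $\eta>1$ such that, after a scaling of the unknowns, a coordinate projection maps the solution cone of \eqref{I-sys} isomorphically onto $\mathcal{K}$. The regular solutions are exactly the minimizers of $(Ax)^{-}Bx$ subject to $Cx\leq x$.
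\end{lemma}
\begin{proof}
Take a nonsingular submatrix of order $|U|+|\Sigma|+1$, and label its rows and columns by $0$, the elements of $U$, and the rules. We arrange and scale its columns to make the diagonal dominant, and scale the remaining columns of $B$ down. For some $\eta>1$, each labelled row $l$ then satisfies $b_{ll}>0$ and $b_{ll}\geq\eta b_{lj}$ for all $j\ne l$.

Let the inequality $Cx\leq x$ consist of the conditions
\begin{itemize}
\item $x_{0}\leq x_{j}\leq\eta x_{0}$ for all $j$;
\item $x_{j}\leq x_{0}$ for all unlabelled $j$;
\item $x_{q}\leq x_{\sigma}$ for each rule $\sigma=(Q\to e)$ and each $q\in Q\cup\{e\}$.
\end{itemize}
The vector $\mathbf{1}$ satisfies them, so $\Tr(C)\leq1$. They imply that $B_{\sigma}x=b_{\sigma\sigma}x_{\sigma}$.

Define $A$ by $A_{\sigma}x=b_{\sigma\sigma}\bigoplus_{q\in Q}x_{q}$ for the rules, and by $A_{i}=B_{i}\oplus\mathbf{1}^{T}$ for the other rows. Under the above conditions, $Bx\leq Ax$ holds if and only if $x_{\sigma}=\bigoplus_{q\in Q}x_{q}$ for all rules. This gives the isomorphism. The conditions also imply $B_{\sigma}x\geq A_{\sigma}x$. The minimum of the objective function is therefore $1$, attained at $\mathbf{1}$, which gives the last statement.
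\end{proof}

Given the nonsingular submatrix, the construction takes polynomial time, since the scaling solves a system of difference constraints in $\mathbb{R}_{\max,+}$.

By a \emph{min-max formula} we mean an expression of any depth, built from the variables $u_{j}$ by maxima, minima and multiplication by constants. Its length is the number of occurrences of variables. Theorem~\ref{T-constr} provides such formulas for the components of $\pi$.

We need two known results.
\begin{itemize}
\item Raz and McKenzie \cite{RM} consider $U=\{1,\ldots,d\}\cup\{1,\ldots,d\}^{3}$ with the rules $\{i,j,(i,j,l)\}\to l$. Given a set of triples, their Boolean function tells whether $d$ lies in the closure of this set together with $1$. They prove that it has monotone circuit depth $d^{\Omega(1)}$. Equivalently, its monotone formulas have length $2^{d^{\Omega(1)}}$.
\item Babin \cite[Theorem~6.3]{Babin} proves that, given rules as above and a list $\mathcal{M}$ of closed sets, it is coNP-complete to decide whether every closed set is an intersection of members of $\mathcal{M}$. The empty intersection is $U$.
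\end{itemize}

\begin{theorem}
\label{T-lower}
The following statements hold:
\begin{enumerate}
\item There is a constant $c>0$ with the following property. Let $B$ be any matrix of sufficiently large tropical rank $k$. For all $A$ and $C$, the components of $\pi$ have min-max formulas of length $N^{O(k)}$. For some $A$ and $C$, one of them requires length at least $2^{k^{c}}$.
\item Suppose that, for every $k$, a matrix $B^{(k)}$ and a nonsingular submatrix of order $k$ in it can be constructed in time $T(k)$. Consider the systems \eqref{I-sys} with these matrices on the left. If $T(k)=k^{O(1)}$, it is coNP-hard to decide whether a list of solutions generates all solutions. If $T(k)=2^{k^{o(1)}}$, the basis cannot be found in output-quasi-polynomial time, unless every problem in NP is solvable in time $2^{\ell^{o(1)}}$ on inputs of length $\ell$.
\end{enumerate}
\end{theorem}
\begin{proof}
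We use the systems of Lemma~\ref{L-embed}. For a closed set $X$, let $v^{X}\in\mathcal{K}$ be equal to $1$ on $X\cup\{0\}$ and to $\eta$ elsewhere.

The upper bound in the first statement follows from Lemma~\ref{L-rank} and Theorem~\ref{T-constr}. For the lower bound, take any $Y\subseteq U$ with closure $X$, and let $u$ be $1$ on $Y\cup\{0\}$ and $\eta$ on all other coordinates. For any solution $x\leq u$, the set $\{e\in U:x_{e}\leq1\}$ is closed and contains $Y$. The solution that corresponds to $v^{X}$ lies below $u$. Hence $\pi_{e}(u)\leq1$ if and only if $e\in X$.

In a formula for $\pi_{e}$, move all constant factors down to the variables, and replace each subformula by the statement that its value is at most $1$. Maxima become conjunctions, minima become disjunctions, and each variable becomes a constant or a statement $q\in Y$. This gives a monotone Boolean formula, of no greater length, for membership in the closure. The rules of Raz and McKenzie with $d=\Theta(k^{1/3})$ now yield the bound.

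For the second statement, note that a vector $x\in\mathcal{K}$ with $x_{0}=1$ satisfies
\begin{equation*}
x=v^{U}\oplus\bigoplus_{e\in U}\eta^{-1}x_{e}\,v^{X_{e}},
\qquad
X_{e}=\{q\in U:x_{q}<x_{e}\},
\end{equation*}
where the sets $X_{e}$ are closed. Also, $v^{X\cap Y}=v^{X}\oplus v^{Y}$. If every closed set is an intersection of members of $\mathcal{M}$, the vectors $v^{X}$ with $X\in\mathcal{M}\cup\{U\}$ therefore generate $\mathcal{K}$.

Conversely, let $Y$ be closed, and let $v^{Y}=\bigoplus_{X}\alpha_{X}v^{X}$ be a combination of these vectors. Component $0$ shows that all $\alpha_{X}\leq1$. For each $e\notin Y$, there is thus a set $X$ with $\alpha_{X}=1$ and $e\notin X$, and $v^{X}\leq v^{Y}$ gives $X\supseteq Y$. So $Y$ is an intersection of members of $\mathcal{M}$. This reduces Babin's problem to ours, with $k=|U|+|\Sigma|+1$.

If the answer is positive, the basis has at most $|\mathcal{M}|+1$ elements. We can run an algorithm for the basis for the time it is allowed on an output of this size. If it stops, we test its output against the list; otherwise the answer is negative. For an output-quasi-polynomial algorithm and $T(k)=2^{k^{o(1)}}$, this takes time $2^{\ell^{o(1)}}$.
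\end{proof}

In particular, a family of matrices $B$ admits min-max formulas for $\pi$ of quasi-polynomial length, for all $A$ and $C$, if and only if its tropical rank is polylogarithmic in $N$. This equivalence needs no complexity assumption.

\section{Application to scheduling problems}
\label{S-ASP}

In this section, the matrix operations are those of $\mathbb{R}_{\max,+}$, whose zero is $-\infty$ and whose identity is $0$.

\subsection{Model description and problem formulation}

We extend the model of \cite{K17} to uncertain durations. A project has $n$ activities, whose start times $x_{j}$ must be fixed before it is known which of $\nu$ scenarios will occur. In scenario $s$, the start-finish time lags form a row- and column-regular matrix $A^{(s)}$, and the finish times are $y^{(s)}=A^{(s)}x$. The start-start lags form a matrix $E$, the finish-start lags a matrix $F$, and the deadlines a regular vector $f$.

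Let $D=(d_{il})$ be a real matrix, where $d_{il}$ is the time needed to deliver the product of activity $l$ to the site of activity $i$. We minimize the longest time that a finished activity waits for a delivery:
\begin{equation}
\begin{aligned}
&\text{minimize}&&\max_{s,i,l}\bigl(y_{l}^{(s)}+d_{il}-y_{i}^{(s)}\bigr),\\
&\text{subject to}&&A^{(s)}x=y^{(s)},\quad Ex\leq x,\\
&&&Fy^{(s)}\leq x,\quad y^{(s)}\leq f,\qquad s=1,\ldots,\nu.
\end{aligned}
\label{P-sched}
\end{equation}

If all $d_{il}$ are equal to $0$, then $\rank D=1$, and the criterion is the worst-case span of the finish times. For $\nu=1$, this is the minimization problem of \cite{K17}.

If the $d_{il}$ are distances in a tree network, then $\rank D\leq2$, however large the tree. To see this, represent a scaling of any chosen columns by pendant edges at the corresponding sites. From any point of a tree, a farthest member of a finite set can be found in a fixed diametral pair of this set. Two columns thus attain all row maxima, which rules out a dominant diagonal of order three.

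\subsection{Algebraic solution}

Stack the matrices $A^{(s)}$ into a matrix $A$, and the matrices $DA^{(s)}$ into a matrix $B$. Define
\begin{equation*}
C=E\oplus\bigoplus_{s=1}^{\nu}FA^{(s)},
\qquad
h=\left(\bigoplus_{s=1}^{\nu}f^{-}A^{(s)}\right)^{-}.
\end{equation*}

\begin{theorem}
Let $\Tr(C)\leq0$ and $k=\nu\rank D$. Then the optimal start times in \eqref{P-sched} are exactly the vectors \eqref{E-opt} with $u\leq h$, and $u=h$ gives the latest optimal schedule. The formula is computed in $(\nu n)^{O(k)}$ operations. Without the deadlines, a basis for the optimal start times is generated as in Theorem~\ref{T-basis}.
\end{theorem}
\begin{proof}
After elimination of the finish times, the criterion becomes $(Ax)^{-}Bx$, and the constraints become $Cx\leq x$ and $x\leq h$. The columns of $DA^{(s)}$ are combinations of those of $D$, so $\rank(A,B)\leq k$ by Lemma~\ref{L-rank}.

The bound $x\leq h$ does not affect the minimum, since it can be met by shifting all start times. By Theorem~\ref{T-constr}, formula \eqref{E-opt} gives the greatest solution of \eqref{P-min} below $u$. This solution meets the deadlines when $u\leq h$, and each optimal schedule arises with $u=x$.
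\end{proof}

For the problem of \cite{K17}, the matrices $\widehat{A}$ and $\widehat{B}$ have only $2n$ rows.

\subsection{Generation of finish times}

The optimal finish times are generated by the images of the generators of the start times. Most of these images may be redundant, and the next result shows that the redundancy is hard to avoid. The proof uses complementary pairs of literals, as in the hardness proofs for dualization in \cite{BK}.

\begin{theorem}
Consider the minimization of the span of finish times, with one scenario and only start-finish constraints. It is coNP-hard to decide whether a given list of optimal vectors of finish times generates all such vectors.
\end{theorem}
\begin{proof}
Given a formula in conjunctive normal form with nonempty clauses, we construct a matrix $A$ with columns $a_{c}$. There is a column for each variable $v$, and one for each pair $(K,\ell)$ of a clause and a literal in it. The rows are as follows.
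\begin{itemize}
\item One row has all entries equal to $2$, and another has all entries equal to $0$.
\item The row of a clause $K$ has $0$ in the columns $(K,\ell)$ and in all columns of variables, and $-\infty$ elsewhere.
\item The row of a literal $\ell$ has $1$ in the columns $(K,\ell)$ and in the column of its variable, and $0$ elsewhere.
\end{itemize}
Repeating rows or columns makes the matrix square without affecting the argument.

Normalize $x$ by $\max_{c}x_{c}=0$. The span of $y=Ax$ is at least $2$, with equality if and only if all clause components of $y$ are $0$. Let the list consist of the vectors $a_{v}\oplus a_{c}$ for all variables $v$ and columns $c$. Each of them is optimal, and arises when the other start times are sufficiently early.

Suppose that the formula is unsatisfiable and $y$ is optimal. The columns with $x_{c}=0$ include either the column of a variable, or a literal of every clause and hence two complementary literals. In both cases, $y\geq a_{v}$ for some $v$. Then $y=\bigoplus_{c}x_{c}(a_{v}\oplus a_{c})$, so the list generates $y$.

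Suppose that the formula has a satisfying assignment. Put $x_{c}=0$ for the columns $(K,\ell)$ with $\ell$ true, and $x_{c}=-1$ otherwise. Then $y$ is optimal, and its components at false literals are $0$, so it dominates no $a_{v}$. However, the constant rows show that a combination of the list equal to $y$ must have a coefficient $0$, and hence must dominate some $a_{v}$. The list therefore does not generate $y$.
\end{proof}

In the project of \cite{K17}, the basis of the optimal start times can thus be found in output-quasi-polynomial time. By the time-limit argument in the proof of Theorem~\ref{T-lower}, the basis of the optimal finish times cannot, unless all problems in NP have quasi-polynomial algorithms.

\section{Conclusions}

We have solved two-sided tropical inequalities, equations and the associated minimization problem by a formula whose size is polynomial for every fixed rank. The formula also makes the basis computable in output-quasi-polynomial time up to polylogarithmic rank. When the other data are unrestricted, this range cannot be extended for formulas, and, under the assumption in Theorem~\ref{T-lower}, it cannot be extended for the basis either.

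Some questions remain open. The bounds $2^{k^{c}}$ and $N^{O(k)}$ on the length of formulas of arbitrary depth are far apart. The converse uses the constraint $Cx\leq x$, and it would be of interest to know which matrices $B$ allow efficient generation of the basis without it. Finally, our procedures take a bound on the rank as input, and we have not studied the complexity of computing the rank of a pair.

\end{document}
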